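\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathbf{O}}

\begin{document}

\title{Stable Spanning Trees in Generalized Matching:\\ Tilings and Exact Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matching in networks where each node values its share of an edge through an arbitrary increasing bijection of the real line that depends on the partner. We show that the stable offer profiles held in place by trees and odd cycles tile the space of populations, whatever the payoffs. In a connected bipartite network with one offer fixed, every degree vector that a spanning tree can have on one side belongs to exactly one such profile. For almost all weights, the complete $m\times n$ network therefore has exactly $\binom{m+n-2}{m-1}$ stable spanning trees, which is the number found by Balinski and Russakoff for linear payoffs. The tiling also gives exact laws for random populations and for markets without money. For example, take $m$ students and $n$ schools with strict and complete preferences, and run deferred acceptance for every capacity vector with fewer than $m$ seats. Then every multiset of $n$ students appears exactly once as the heads of the $n$ waiting lists. Finally, we characterize the families of stable spanning trees that generic payoffs can produce by means of orderings of the fundamental group of the network.
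\end{abstract}

\section{Introduction}

This paper is about the following counting problem. Two adjacent nodes of a network can split the weight of their edge, and each values its share through an increasing function that depends on the partner. An offer profile promises a payoff to every node. It is stable if no edge can be split so that both ends get more than they were promised. Once the offer of one node is fixed, some stable profiles are held in place by a spanning tree of edges on which the stability constraint is tight. We ask how many such profiles there are and which trees occur.

For linear payoffs in a bipartite network $(A\cup B,E)$ the answer is classical. The stable profiles form the polyhedron
\[
O_i+O_j\ge w(i,j)\qquad\text{for all }ij\in E,
\]
which is the feasible set of the dual transportation problem and underlies the assignment game \cite{SS}. With one offer fixed, the profiles held by spanning trees are its vertices. Balinski and Russakoff \cite{BR} showed that for the complete $m\times n$ network and nondegenerate weights there are exactly $\binom{m+n-2}{m-1}$ of them, one for each vector of degrees on one side. Postnikov \cite{Post} treated all bipartite networks by means of triangulations of the root polytope. The link between markets and these triangulations is linear programming duality.

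With general payoffs there is no linear program, and the stable profiles need not form a convex set. Stable matchings still exist in bipartite networks, and their payoffs form a lattice \cite{Quinzii,DG,AG}. Forests of tight edges are known to describe the extremes of this lattice \cite{CL,AJM}. Our starting point is the work of Mani, Ozdaglar and Pentland \cite{MOP}. They consider alternating spanning trees, in which every node of $B$ has degree two, and show that a stable profile with such a tree is determined by a single offer and moves monotonically with it.

We show that this is one cell of a tiling, and that the exact counts of the linear theory survive. Throughout, payoff functions are increasing bijections of $\R$. Some statements require the payoffs to be generic, which holds for almost all weights.
\begin{itemize}
\item Call a stable profile rigid if every component of its tight edges contains an odd cycle or a node at its reservation offer. In any network in which every component has an odd cycle or a reservation offer, the populations supported by the rigid profiles form cones that tile the set of feasible populations (Theorem \ref{thm:tiling}).
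\item In a connected bipartite network, the uniqueness and monotonicity theorem of \cite{MOP} holds for the degree vector of every spanning tree. For generic payoffs, the number of stable spanning trees depends only on the network (Theorem \ref{thm:degree}).
\item The families of trees that generic payoffs produce are exactly those defined by orderings of the fundamental group (Theorem \ref{thm:orders}). On some networks there are doubly exponentially many families, while linear payoffs give only exponentially many. So the counts cannot be obtained by replacing the market with a linear market that has the same trees.
\end{itemize}

Three examples show what the tiling says about familiar markets. The first is school choice \cite{GS}, where no money changes hands. Let $m$ students and $n$ schools have strict and complete preferences. For a capacity vector with fewer than $m$ seats, compute the student-optimal stable matching and write down the first student on each waiting list, without recording the school. This multiset determines the capacities, and every multiset of $n$ students occurs (Theorem \ref{thm:ordinal}). In particular, averaged over these capacity vectors, every student heads exactly $n/m$ waiting lists, however high or low his priorities are.

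The second example is a complete buyer-seller network with income effects, gains from trade on every edge and fewer units than buyers. For generic payoffs, the lowest stable price of each good is set by one indifferent buyer. The supplies and the multiset of price setters are again in bijection (Theorem \ref{thm:setters}). We also extend the bound of Balinski and Gale \cite{BG} on the extreme points of the core to rigid profiles with general payoffs.

The third example is bargaining among $N$ types with outside options, in a network that need not be bipartite. Suppose that payoffs are generic and that the masses of the types are independent standard exponentials. Then each possible pattern of trade with $\kappa$ components has probability exactly $2^{\kappa-N}$ (Theorem \ref{thm:random}). The payoffs decide which patterns are possible and have no other effect on their probabilities.

Several ingredients are adapted from earlier work. Lemma \ref{lem:sign} is a vector form of the comparison argument of \cite{DG,MOP}; see also \cite{GSV}. Lemma \ref{lem:exist} is an existence statement of the kind that goes back to Scarf \cite{Scarf}, and we include a direct proof. The passage from tilings to degree vectors is due to Postnikov \cite[Section 12]{Post}. K\'alm\'an and T\'othm\'er\'esz \cite{KT} applied it to tilings that are not face to face, and constructed such tilings from ribbon graphs. Theirs is the closest combinatorial work, and we show that their tilings come from markets. Triangulations for the complete nonbipartite network appear in \cite{DST}. The correspondence between group orderings and actions on the line is standard \cite{DNR}.

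The paper is arranged as follows. Section 2 fixes the notation, which stays close to that of \cite{MOP}. Section 3 proves the tiling and the theorem on degree vectors. Section 4 derives the counting laws, and Section 5 determines which families of trees occur.

\section{Setup}

This section describes the model and defines the profiles that we count.

\subsection{Network and Payoffs}

A {\bf network} is a finite simple graph $S=(X,E)$ with $N$ nodes. When $S$ is bipartite we write $X=A\cup B$, $|A|=m$ and $|B|=n$. Each edge $ij$ has a {\bf weight} $w(i,j)\in\R$. If node $i$ receives the share $s$ of this edge, its payoff is $u_i(j,s)$, where $u_i(j,\cdot)$ is an increasing bijection of $\R$. Such a function is continuous. The {\bf pareto payoff function}
\[
v_j(i,x)=u_j\big(i,\,w(i,j)-u_i^{-1}(j,x)\big)
\]
gives the payoff of $j$ when $i$ gets $x$. It is a decreasing bijection of $\R$, and every decreasing bijection can be obtained in this way. Payoffs are {\bf linear} if $u_i(j,s)=s$ throughout.

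The nodes of a set $L\subseteq X$ have {\bf reservation offers} $\omega_i$. We represent a reservation offer by a loop at its node. The edges and loops together form the set $K$ of {\bf constraints}.

\subsection{Offers}

An {\bf offer profile} is a vector $\bO\in\R^X$. The {\bf gain} of a constraint $e$ is
\[
g_e(\bO)=
\begin{cases}
w(i,j)-u_i^{-1}(j,O_i)-u_j^{-1}(i,O_j)&\text{if $e$ is the edge $ij$},\\
\omega_i-O_i&\text{if $e$ is the loop at $i$}.
\end{cases}
\]
The profile is {\bf stable} if $g_e(\bO)\le0$ for all $e\in K$. For an edge this says $O_j\ge v_j(i,O_i)$. A constraint is {\bf tight} if its gain is zero. The tight constraints form the {\bf equality subgraph} $EQ(\bO)$, whose node set is always $X$.

\subsection{Populations and Outcomes}

Let $\chi_e\in\R^X$ be the indicator vector of the nodes of $e$. It has two ones for an edge and a single one for a loop. For $F\subseteq K$ let
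\[
C(F)=\Big\{\sum_{e\in F}x_e\chi_e \;:\; x\ge0\Big\}.
\]
A {\bf population} is a vector $b\in\R^X_{\ge0}$, where $b_i$ is the mass of agents of type $i$. A {\bf stable outcome} for $b$ is a pair $(x,\bO)$ such that $\bO$ is stable, $x\ge0$ is supported on $EQ(\bO)$, and $\sum_e x_e\chi_e=b$. Here $x_e$ is the mass of pairs on an edge or of unmatched agents on a loop. Thus a stable profile $\bO$ is part of a stable outcome for $b$ exactly when $b\in C(EQ(\bO))$, and we then say that $\bO$ {\bf supports} $b$.

The stable weighted matchings of \cite{MOP} correspond to the case of a bipartite network with $L=X$, $\omega=0$, $b=\mathbf 1$ and integral $x$.

\subsection{Bases and Rigid Offer Profiles}

A set $F\subseteq K$ is {\bf spanning}, or a {\bf basis}, if the vectors $\chi_e$, $e\in F$, span $\R^X$, or form a basis of it. A vector orthogonal to all of them changes sign along each edge of $F$ and vanishes at each loop of $F$. Hence $F$ is spanning exactly when every component of $(X,F)$ contains a loop or an odd cycle.

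In a basis, each component has as many constraints as nodes. It is either a tree with one loop, or a loopless graph with one cycle, which is odd. Expanding along leaves shows that the determinant of a basis is $\pm2^{t}$, where $t$ is its number of odd cycles. We write $\kappa(F)$ for the number of components of $(X,F)$.

A stable profile is {\bf rigid} if its equality subgraph is spanning. For linear payoffs the rigid profiles are the vertices of the polyhedron of stable profiles. With nonlinear payoffs a tight even cycle can also determine offers, but this does not count as rigid. The payoffs are {\bf generic} if the equality subgraph of every rigid profile is a basis.

\begin{Lemma}\label{lem:finite}
Each basis is tight at exactly one offer profile, so there are finitely many rigid profiles. For fixed functions $u$ and fixed reservation offers, the payoffs are generic for almost every $w\in\R^E$.
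\end{Lemma}

\begin{proof}
A tight loop fixes the offer of its node. The composition of the pareto payoff functions around an odd cycle is a decreasing bijection of $\R$. It has exactly one fixed point, so a tight odd cycle fixes the offers on it. The remaining offers follow along the trees.

Suppose that $EQ(\bO)$ is spanning but is not a basis. Its loops are linearly independent, so it contains a basis $F$ that includes all of them, and an edge $e\notin F$. The profile determined by $F$ does not depend on the weight of $e$, and $e$ is tight at this profile for only one value of that weight. So each of the finitely many pairs $(F,e)$ excludes a null set of weights.
\end{proof}

\section{Rigid Offer Profiles and Stable Spanning Trees}

This section contains three lemmas and the two theorems on which the rest of the paper depends. The first lemma separates the cones of any two stable profiles by a hyperplane. The second shows that the cones leave no gaps. The third reads the degrees of a tree from its cone.

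\begin{Lemma}\label{lem:sign}
Let $\bO$ and $\bO'$ be stable, and let $\sigma_i\in\{-1,0,1\}$ be the sign of $O'_i-O_i$. Then $\sigma\cdot\chi_e\ge0$ for $e\in EQ(\bO)$, and $\sigma\cdot\chi_e\le0$ for $e\in EQ(\bO')$.
\end{Lemma}

\begin{proof}
If the loop at $i$ is tight at $\bO$, then $O'_i\ge\omega_i=O_i$. If the edge $ij$ is tight at $\bO$ and $\sigma_i=-1$, then
\[
O'_j\ge v_j(i,O'_i)>v_j(i,O_i)=O_j,
\]
so $\sigma_j=1$. The same holds with $i$ and $j$ exchanged, and therefore $\sigma_i+\sigma_j\ge0$. Exchanging the two profiles gives the second claim.
\end{proof}

\begin{Lemma}\label{lem:exist}
Every population in the interior of $C(K)$ has a stable outcome.
\end{Lemma}

\begin{proof}
Let $b$ be such a population. For a positive integer $k$ put
\[
x_e(\bO)=k\max\{g_e(\bO),0\},\qquad y(\bO)=\sum_{e\in K}x_e(\bO)\chi_e-b .
\]
Send $\bO\in[-k,k]^X$ to the point of this cube nearest to $\bO+y(\bO)$. By Brouwer's theorem the map has a fixed point $\bO^k$. Write $x^k=x(\bO^k)$ and $y^k=y(\bO^k)$. Then
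\begin{equation}\label{eq:fixed}
y^k_i>0\ \Rightarrow\ O^k_i=k,\qquad\qquad y^k_i<0\ \Rightarrow\ O^k_i=-k .
\end{equation}
For large $k$, a constraint whose nodes all have offer $k$ has negative gain, so $x^k_e=0$. Every other constraint has a node $i$ with $y^k_i\le0$, so $x^k_e\le b_i$. Hence the vectors $x^k$ are bounded and $\limsup_k g_e(\bO^k)\le0$ for all $e$.

Pass to a subsequence along which $x^k$ converges and each $O^k_i$ converges in $[-\infty,\infty]$. Let $\sigma_i=\pm1$ if the limit is $\pm\infty$, and $\sigma_i=0$ if it is finite. If $\sigma\cdot\chi_e<0$, then $g_e(\bO^k)\to+\infty$, which is impossible. So $\sigma$ is nonnegative on $C(K)$. If $\sigma\cdot\chi_e>0$, then $g_e(\bO^k)\to-\infty$, so $x^k_e=0$ for large $k$. Using \eqref{eq:fixed}, we get for large $k$
\[
\sigma\cdot b=\sum_e x^k_e\,(\sigma\cdot\chi_e)-\sigma\cdot y^k=-\sigma\cdot y^k\le0 .
\]
A nonzero linear function that is nonnegative on $C(K)$ is positive in its interior. Hence $\sigma=0$.

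So $\bO^k$ has a finite limit $\bO$, which is stable, and $y^k=0$ for large $k$ by \eqref{eq:fixed}. If $g_e(\bO)<0$, then $x^k_e=0$ for large $k$. The limit of $(x^k,\bO^k)$ is therefore a stable outcome for $b$.
\end{proof}

\begin{Theorem}\label{thm:tiling}
Assume that $K$ is spanning. Then the cones $C(EQ(\bO))$ of the rigid profiles cover $C(K)$ and have pairwise disjoint interiors. A population in the interior of the cone of a rigid profile is supported by no other stable profile.
\end{Theorem}

\begin{proof}
Let $b$ be interior to $C(EQ(\bO))$, and let $\bO'\ne\bO$ be stable. The vector $\sigma$ of Lemma \ref{lem:sign} is nonzero and nonnegative on $C(EQ(\bO))$, so $\sigma\cdot b>0$. It is nonpositive on $C(EQ(\bO'))$, so $\bO'$ does not support $b$. This proves the last claim and the disjointness.

The cones of the sets that are not spanning lie in finitely many hyperplanes. By Lemma \ref{lem:exist}, an interior point of $C(K)$ off these hyperplanes is supported by a stable profile, and that profile must be rigid. Such points are dense in $C(K)$. The rigid profiles have finitely many cones, each closed, so these cones cover $C(K)$.
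\end{proof}

For the rest of the section $S$ is connected and bipartite, with no reservation offers. The {\bf $B$-degree vector} $d^T$ of a spanning tree $T$ lists the degrees in $T$ of the nodes of $B$. Let $h(S)$ be the number of distinct such vectors. In the complete network $K_{m,n}$ every positive integer vector with sum $m+n-1$ occurs, so
\[
h(K_{m,n})=\binom{m+n-2}{m-1}.
\]
For a $B$-degree vector $d$, define a population $b^d$ by $b^d_i=1$ for $i\in A$ and $b^d_j=d_j-1+1/n$ for $j\in B$.

\begin{Lemma}\label{lem:degree}
For a spanning tree $T$, we have $b^d\in C(T)$ if and only if $d^T=d$. In that case $b^d$ has a positive coefficient on every edge of $T$.
\end{Lemma}

\begin{proof}
Both sides have total mass $m$. The vectors of $T$ form a basis of the hyperplane of equal masses, so $b^d=\sum_{e\in T}x_e\chi_e$ for a unique $x$.

Fix $e=ij\in T$ with $i\in A$, and let $A_e\cup B_e$ be the node set of the component of $T-e$ that contains $i$. Counting the edges of this component gives $\sum_{l\in B_e}d^T_l=|A_e|+|B_e|-1$. Therefore
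\[
x_e=\sum_{l\in A_e}b^d_l-\sum_{l\in B_e}b^d_l=\sum_{l\in B_e}(d^T_l-d_l)+\Big(1-\frac{|B_e|}{n}\Big).
\]
The last term is positive because $j\notin B_e$. So $d^T=d$ implies $x_e>0$.

Conversely, let $x\ge0$. The last sum is an integer, and the last term is less than $1$ unless $B_e$ is empty. Hence $\sum_{l\in B_e}(d^T_l-d_l)\ge0$ for every $e$. As $e$ runs over the edges of $T$ at $j$, the sets $B_e$ are disjoint and cover $B\setminus\{j\}$. Since $d^T$ and $d$ have equal sums, we get $d^T_j\le d_j$. This holds for all $j$, so $d^T=d$.
\end{proof}

Call a stable profile {\bf connected} if its equality subgraph is connected. Fix a node $r$ and an offer $c$. The connected profiles with $O_r=c$ are exactly the rigid profiles of the network in which $r$ alone has a reservation offer, equal to $c$. Payoffs are generic for $(r,c)$ when the equality subgraphs of all these profiles are trees. We then call them the {\bf stable spanning trees} for $(r,c)$.

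\begin{Theorem}\label{thm:degree}
Let $S$ be connected and bipartite, and let $r\in X$.
\begin{enumerate}
\item For every $B$-degree vector $d$ and every $c\in\R$, there is exactly one stable profile with $O_r=c$ whose equality subgraph contains a spanning tree with degree vector $d$.
\item The offers in this profile are continuous functions of $c$. They are strictly increasing on the side of $r$ and strictly decreasing on the other side.
\item There are at most $h(S)$ connected profiles with $O_r=c$, with equality if and only if the payoffs are generic for $(r,c)$. In that case every $B$-degree vector, and likewise every $A$-degree vector, belongs to exactly one stable spanning tree.
\end{enumerate}
\end{Theorem}

\begin{proof}
Give $r$ the reservation offer $c$, so that $K$ is spanning. By Lemma \ref{lem:degree}, $b^d\in C(K)$. By Theorem \ref{thm:tiling}, $b^d$ is supported by a connected profile $\bO$ with $O_r=c$. The loop carries no mass, since the two sides have equal masses. By Carath\'eodory's theorem $b^d$ lies in the cone of a forest in $EQ(\bO)$. Extend this forest to a spanning tree $T$ of $EQ(\bO)$. Lemma \ref{lem:degree} gives $d^T=d$, which proves existence.

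Now remove the loop. Let $\bO$ and $\bO'$ be stable profiles whose equality subgraphs contain trees $T$ and $T'$ with degree vector $d$, and take $\sigma$ from Lemma \ref{lem:sign}. Since $b^d$ lies in both $C(T)$ and $C(T')$, we have $\sigma\cdot b^d=0$. The coefficients of $b^d$ on $T$ are positive, so $\sigma\cdot\chi_e=0$ for every $e\in T$. Thus $\sigma$ is constant on $A$ and takes the opposite value on $B$. This proves uniqueness and strict monotonicity.

Existence holds with any node in place of $r$. So each offer, as a function of $c$, takes every real value. A monotone function from $\R$ onto $\R$ is continuous.

By the first claim, the $B$-degree vectors are partitioned among the connected profiles with $O_r=c$. A profile whose equality subgraph is a tree receives one vector. If the equality subgraph has a cycle, take a connected spanning subgraph of it with exactly one cycle. Deleting either of two edges of this cycle with different ends in $B$ gives two different degree vectors. This proves the count. The statement for $A$ follows by exchanging the sides.
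\end{proof}

For $m=n+1$ and $d=(2,\dots,2)$, the first two claims give the offer generating functions of \cite[Theorem 1]{MOP}.

\section{Counting Laws}

In this section we apply the two theorems to random populations, to markets with prices, and to markets without money.

\subsection{Random Populations}

\begin{Theorem}\label{thm:random}
Let $S$ be any network in which every node has a reservation offer, and let the payoffs be generic. Let $\mathcal F$ be the set of equality subgraphs of the rigid profiles. If the masses $b_i$ are independent exponentials of rate $1$, then the stable outcome $(x,\bO)$ is almost surely unique, and for each $F\in\mathcal F$
\[
\Pr[\text{the support of $x$ is }F]=2^{\kappa(F)-N}.
\]
Given this event, the masses $x_e$, $e\in F$, are independent exponentials, of rate $2$ on edges and rate $1$ on loops. In particular,
\[
\sum_{F\in\mathcal F}2^{\kappa(F)}=2^N .
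\]
\end{Theorem}

\begin{proof}
Here $C(K)$ is the nonnegative orthant. By Theorem \ref{thm:tiling}, almost every $b$ is interior to $C(F)$ for exactly one $F\in\mathcal F$, and its stable profile is then unique. Since $F$ is a basis, $x$ is unique as well, and its support is $F$.

Let $F$ have $t$ odd cycles and $l$ loops, so that $\kappa(F)=t+l$ and $F$ has $N-l$ edges. On $C(F)$ substitute $b=\sum_{e\in F}x_e\chi_e$. The density $e^{-\sum_i b_i}\,db$ becomes
\[
2^{t}\prod_{\text{edges }e\in F}e^{-2x_e}\prod_{\text{loops }e\in F}e^{-x_e}\;dx
\]
on $x\ge0$. This is a product density of total mass $2^{t}\,2^{-(N-l)}$.
\end{proof}

\subsection{Prices and Price Setters}

In this subsection $S$ is bipartite and every node has reservation offer $0$. We think of $A$ as buyers who want one unit each, of $B$ as kinds of goods, and of $O_j$ as the price of good $j$. A {\bf scarce supply} is a vector $q\in\mathbb Z_{\ge0}^B$ with $\sum_jq_j<m$. It defines the population $b^q$ with mass $1$ on each buyer and mass $q_j$ on good $j$.

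\begin{Theorem}\label{thm:setters}
Let $S=K_{m,n}$, let $v_j(i,0)>0$ on every edge, and let the payoffs be generic.
\begin{enumerate}
\item For each scarce supply $q$ there is exactly one rigid profile $\bO^q$ whose equality subgraph is a forest rooted at loops of buyers, in which each good $j$ has $q_j$ children. Giving each buyer other than a root a unit of his parent good yields a stable outcome for $b^q$. No stable outcome for $b^q$ has a lower price for any good.
\item Call the parent of a good its {\bf price setter}. The map from $q$ to the multiset of price setters is a bijection from the scarce supplies to the multisets of $n$ buyers.
\end{enumerate}
\end{Theorem}

\begin{proof}
Replace the loops by a new good $0$, joined to each buyer $i$ by the linear constraint $O_i+O_0\ge0$, and fix $O_0=0$. In a connected profile of this network $K_{m,n+1}$, some buyer $i$ has offer $0$. Then $O_j\ge v_j(i,0)>0$ for all $j\in B$. So the connected profiles correspond exactly to the rigid profiles of $S$ with a tight loop in $A$, and those have no tight loop in $B$. By genericity the equality subgraphs in $K_{m,n+1}$ are trees.

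Root such a tree at good $0$. If each $j\in B$ has $q_j$ children, then $j$ has degree $q_j+1$ and good $0$ has degree $m-\sum_jq_j$. So the degree vectors on the side of the goods correspond to the scarce supplies. If buyer $i$ is the parent of $k_i$ goods, his degree is $k_i+1$, and $\sum_ik_i=n$. So the degree vectors on the side of the buyers correspond to the multisets of $n$ buyers. Theorem \ref{thm:degree} gives the existence and uniqueness of $\bO^q$, and the bijection.

It remains to compare prices. Let $e(i)$ be the loop of buyer $i$ if he is a root of the forest, and the edge to his parent otherwise. Then $b^q=\sum_{i\in A}\chi_{e(i)}$, so we have a stable outcome. Let $\bO'$ also support $b^q$, and let $\sigma$ be the sign vector of $\bO'-\bO^q$. By Lemma \ref{lem:sign}, $\sigma\cdot b^q\le0$ and each $\sigma\cdot\chi_{e(i)}\ge0$, so all these terms vanish. Thus $\sigma=0$ at the roots. If a buyer has $\sigma_i\le0$, Lemma \ref{lem:sign} gives $\sigma_j\ge0$ for each child $j$, and then each child $i'$ of $j$ has $\sigma_{i'}=-\sigma_j\le0$. By induction $\sigma_j\ge0$ for every good.
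\end{proof}

Balinski and Gale \cite{BG} proved that the core of an assignment game has at most $\binom{2k}{k}$ extreme points, where $k=\min\{m,n\}$. For linear payoffs these points are the rigid profiles that support $\mathbf 1$. The bound holds for all payoffs.

\begin{proposition}
In a bipartite network with zero reservation offers, at most $\binom{2k}{k}$ rigid profiles support the population $\mathbf 1$, where $k=\min\{m,n\}$.
\end{proposition}

\begin{proof}
Fix a stable outcome $(x,\bO^*)$ for $\mathbf 1$. Since the bipartite matching polytope is integral, we may take $x$ to be a matching. Let $X'$ be its set of matched nodes, with $k'\le k$ on each side. If $\bO$ also supports $\mathbf 1$, Lemma \ref{lem:sign} shows that the sign vector of $\bO-\bO^*$ is orthogonal to $\chi_e$ whenever $x_e>0$. Hence $\bO$ vanishes outside $X'$.

For $i\in X'$ let $\omega'_i$ be the largest of $0$ and the numbers $v_i(j,0)$ over neighbors $j\notin X'$. Add one new node to each side of the network induced by $X'$. Join the new nodes by a linear edge of weight $0$. Join each $i\in X'$ to the new node on the other side by a linear edge of weight $\omega'_i$.

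Let $\bO$ be rigid and support $\mathbf 1$. Restrict it to $X'$ and give both new nodes the offer $0$. The result is stable. From any node of $X'$, a path in $EQ(\bO)$ leads to a node with offer $0$. Follow it until it ends or is about to leave $X'$. The node $i$ reached has $O_i=\omega'_i$, so it has a tight edge to a new node. Thus the new profile is connected. Different profiles $\bO$ give different connected profiles, and Theorem \ref{thm:degree} bounds their number by $h(K_{k'+1,k'+1})=\binom{2k'}{k'}$.
\end{proof}

\subsection{Ordinal Preferences}

Now let each node of an arbitrary network rank its neighbors strictly, all of them above having nobody. A {\bf stable pointing} gives each node $i$ a target $p(i)$, which is a neighbor or nobody, subject to three conditions.
\begin{itemize}
\item[(P1)] If $p(i)=j$, then $j$ strictly prefers $i$ to $p(j)$.
\item[(P2)] No two adjacent nodes both strictly prefer each other to their targets.
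\item[(P3)] Every cycle of pointers is odd.
\end{itemize}
The first two conditions are close to those of Tan's stable partitions \cite{Tan}, but $p$ need not be a permutation. Let $\kappa(p)$ be the number of components of the graph of pointers.

\begin{Lemma}\label{lem:ordinal}
For any strict preferences there are generic payoffs, with zero reservation offers at all nodes and $v_j(i,0)>0$ on all edges, whose rigid profiles are in bijection with the stable pointings. The equality subgraph of a rigid profile consists of the pointers and of the loops at the nodes that point to nobody.
\end{Lemma}

\begin{proof}
Represent the preferences of $i$ by distinct ranks $\rho_i(j)\in\{1,\dots,N-1\}$, where higher is better, and give nobody the rank $0$. Put $\varepsilon=1/(2N)$. On the edge $ij$, write $\alpha=\rho_i(j)$ and $\beta=\rho_j(i)$, and let the tight pairs $(O_i,O_j)$ be the union of the two rays
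\[
\{O_j\le\beta,\ O_i=\alpha+\varepsilon(\beta-O_j)\}
\quad\text{and}\quad
\{O_i\le\alpha,\ O_j=\beta+\varepsilon(\alpha-O_i)\}.
\]
This is the graph of a decreasing bijection. The edge is violated if $O_i<\alpha$ and $O_j<\beta$. It is satisfied strictly if $O_i\ge\alpha+\frac12$ and $O_j\ge0$.

Let $\bO$ be rigid. Say that $i$ owns the tight edge $ij$ if $(O_i,O_j)$ lies on the first ray, and that $j$ owns it if the pair lies on the second. A tight loop is owned by its node. If $i$ owns a constraint, then $\lfloor O_i\rfloor$ is the rank of that constraint for $i$. So each node owns at most one. There are at least $N$ tight constraints, each with an owner. Hence there are exactly $N$, each has one owner, and each node owns one. In particular the payoffs are generic.

Let each node point along the constraint it owns. If $p(i)=j$, then $j$ does not own $ij$, so $O_j<\rho_j(i)$. This gives (P1). A pair that contradicts (P2) would have $O_i<\alpha$ and $O_j<\beta$, which stability excludes. Condition (P3) holds because $EQ(\bO)$ is a basis.

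Conversely, let $p$ be a stable pointing. Consider the equations $O_i=0$ for nodes that point to nobody, and
\[
O_i=\rho_i(j)+\varepsilon\big(\rho_j(i)-O_j\big)\qquad\text{when }p(i)=j .
\]
By (P1), their right sides map the box $\prod_i[\rho_i(p(i)),\,\rho_i(p(i))+\frac12]$ into itself, so the box contains a solution $\bO$. Each pointer is then a tight edge owned by its tail. On any other edge, (P2) shows that one end $i$ strictly prefers its target. Then $O_i\ge\alpha+1$, and the edge is satisfied strictly. So $\bO$ is stable, and it is rigid by (P3). The two constructions are inverse to each other by Lemma \ref{lem:finite}.
\end{proof}

For school choice we use the theorem of Gale and Shapley \cite{GS}: for any capacities there is a stable matching that every student likes at least as much as any other stable matching. The {\bf waiting list} of a school consists of the students who prefer it to their place in this matching. Its {\bf head} is the member whom the school ranks highest.

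\begin{Theorem}\label{thm:ordinal}
\leavevmode
\begin{enumerate}
\item For any strict preferences on any network with $N$ nodes, $\sum_p 2^{\kappa(p)}=2^N$, where $p$ runs over the stable pointings.
\item Let $m$ students and $n$ schools have strict preferences, with every pair acceptable. The map from a capacity vector to the multiset of heads of the waiting lists is a bijection from $\{q\in\mathbb Z_{\ge0}^n:\sum_jq_j<m\}$ to the multisets of $n$ students.
\end{enumerate}
\end{Theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:ordinal} and Theorem \ref{thm:random}.

For the second, fix $q$. Some student is unmatched, so every school is full and every waiting list has a head. Let each student point to his school, or to nobody if he has none. Let each school point to the head of its list. A school prefers its own students to that head, by stability, and the head prefers the school to his place. This is (P1). A student who prefers a school to his place is on its list and is not ranked above the head. This is (P2).

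Suppose that the pointers contain a cycle. Move each student on the cycle to the school that points to him on the cycle. All schools stay full, and the students who move are better off. A student who prefers school $j$ to his new place was on its list and did not move to $j$. So $j$ ranks him below all its new students. The new matching is therefore stable, which contradicts student optimality.

Thus the pointers form a stable pointing that is a forest rooted at students, in which school $j$ has $q_j$ children. For the payoffs of Lemma \ref{lem:ordinal} it is the forest of the profile $\bO^q$ of Theorem \ref{thm:setters}, and the heads are the price setters.
\end{proof}

For example, exactly $\binom mk\binom{n-1}{k-1}$ of these capacity vectors give $k$ distinct heads, whatever the preferences and priorities.

\section{Families of Stable Spanning Trees}

The number of stable spanning trees does not depend on the generic payoffs, but the trees do. In this section we determine which families occur. We fix a connected bipartite network, a node $r$ and an offer $c$.

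Put $z_j=O_j$ on $B$ and $z_i=-O_i$ on $A$, and let $z^0=\pm c$ be the resulting value at $r$. For an edge $ij$ with $i\in A$, define the increasing bijections $f_{ij}(z)=v_j(i,-z)$ and $f_{ji}=f_{ij}^{-1}$. Composing these maps along a walk $W$ gives an increasing bijection $f_W$. Up to signs it is the path induced offer function of \cite{MOP}. It is unchanged when an immediate backtrack is removed from $W$.

The closed walks at $r$, taken up to backtracks, form the {\bf fundamental group} $\Pi$, which is free. A {\bf positive cone} is a set $P\subset\Pi\setminus\{1\}$ that is closed under products and contains exactly one of $\gamma$ and $\gamma^{-1}$ for each $\gamma\ne1$. Positive cones correspond to left-invariant total orders, and every free group has one \cite{DNR}.

For a spanning tree $T$, let $T_v$ be its path from $r$ to $v$. The profile with $O_r=c$ at which $T$ is tight is given by $z_v=f_{T_v}(z^0)$. For $e=ij\notin T$ with $i\in A$, let $\gamma(T,e)\in\Pi$ follow $T_j$, cross $e$ to $i$, and return along $T_i$. The constraint on $e$ is $f_{ji}(z_j)\ge z_i$, or equivalently
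\begin{equation}\label{eq:loop}
f_{\gamma(T,e)}(z^0)\ge z^0,
\end{equation}
with equality exactly when $e$ is tight.

Let $\mathcal W$ be the set of paths from $r$ without repeated nodes. An {\bf $e$-pair} consists of a path $W$ and its extension $We$ by the edge $e$, both in $\mathcal W$. One member ends in $A$ and the other in $B$, and each member determines the other. A {\bf ranking} is a total order, for each node $v$, on the paths of $\mathcal W$ that end at $v$, subject to one condition. For each edge $e$, the members in $A$ of any two $e$-pairs must be in the same order as their members in $B$.

\begin{Lemma}\label{lem:ranking}
For every ranking there are piecewise linear payoffs, generic for $(r,c)$, such that the values $f_W(z^0)$ order the paths to each node as the ranking does.
\end{Lemma}

\begin{proof}
Choose real numbers $z(W)$ that respect the ranking, with the value $z^0$ on the trivial path. For an edge $e=ij$, the $e$-pairs give finitely many points of the plane that increase strictly in both coordinates. Let $f_{ij}$ be an increasing piecewise linear bijection through these points. Induction on length gives $f_W(z^0)=z(W)$ for all $W\in\mathcal W$.

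Let $T$ be a spanning tree and $e=ij\notin T$ with $i\in A$. The nodes $i$ and $j$ cannot each be an ancestor of the other, so at least one of $T_je$ and $T_ie$ lies in $\mathcal W$. The constraint on $e$ then reads
\begin{equation}\label{eq:rank}
z(T_je)\ge z(T_i)\qquad\text{or}\qquad z(T_j)\ge z(T_ie),
\end{equation}
respectively. Each inequality compares two different paths to the same node, so $e$ is not tight. Hence the payoffs are generic.
\end{proof}

\begin{Theorem}\label{thm:orders}
A family $\mathcal T$ of spanning trees is the family of stable spanning trees of some payoffs that are generic for $(r,c)$ if and only if there is a positive cone $P\subset\Pi$ with
\[
\mathcal T=\{T:\ \gamma(T,e)\in P\text{ for every edge }e\notin T\}.
\]
In particular, for every positive cone this family has exactly $h(S)$ members.
\end{Theorem}

\begin{proof}
Let generic payoffs be given. Extend $z^0$ to a dense sequence $z^0,z^1,\dots$ in $\R$. If $f_\gamma$ is not the identity, put $\gamma$ in $P$ when $f_\gamma$ increases the first term of the sequence that it moves. The elements with $f_\gamma$ equal to the identity form a subgroup. Add to $P$ the intersection of this subgroup with any fixed positive cone of $\Pi$. Since all maps $f_\gamma$ are increasing, $P$ is a positive cone.

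If $T$ is a stable spanning tree, then \eqref{eq:loop} is strict for all $e\notin T$, so each $\gamma(T,e)$ lies in $P$. If each $\gamma(T,e)$ lies in $P$, then \eqref{eq:loop} holds. So the profile of $T$ is stable, and by genericity its equality subgraph is $T$.

Conversely, let $P$ be given. For walks $W,W'$ from $r$ to the same node, put $W\prec W'$ if $W'$ followed by the reverse of $W$ lies in $P$. This is a total order on such walks up to backtracks, and appending the same edge to both walks preserves it. So it restricts to a ranking. For the payoffs of Lemma \ref{lem:ranking}, either inequality in \eqref{eq:rank} says that $\gamma(T,e)\in P$. The last claim follows from Theorem \ref{thm:degree}.
\end{proof}

We close with two examples. Suppose that the edges at each node are cyclically ordered and that a first edge at $r$ is chosen. The tour of a spanning tree is the depth-first traversal that scans the edges at each node in cyclic order, starting after the edge of arrival. A {\bf Jaeger tree} is a spanning tree whose tour meets every other edge first at its end in $A$. K\'alm\'an and T\'othm\'er\'esz \cite{KT} proved that the cones of the Jaeger trees tile $C(E)$.

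\begin{proposition}
\leavevmode
\begin{enumerate}
\item For any cyclic orders, the Jaeger trees are the stable spanning trees of some generic payoffs.
\item For each $k\ge1$ there is a bipartite network with $3k+1$ nodes on which generic payoffs give at least $2^{2^k-1}$ families of stable spanning trees for one pair $(r,c)$, while linear payoffs give only $2^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $W\in\mathcal W$, choose any order on the edges at its end other than its last edge. Order $\mathcal W$ lexicographically by these choices. Consider two different $e$-pairs $\{U,Ue\}$ and $\{V,Ve\}$. Each of $U$ and $V$ meets the ends of $e$ only at its last node, so neither is an initial part of the other. They therefore diverge, and the divergence decides all comparisons between the two pairs. So we have a ranking.

By \eqref{eq:rank}, a tree is stable for the resulting payoffs exactly when its depth-first traversal in the chosen orders meets every other edge first at its end in $A$. Taking the orders from the cyclic orders proves the first claim.

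For the second claim take a chain of $k$ four-cycles $a_{t-1}\,j_t\,a_t\,j'_t$, with $a_0,\dots,a_k\in A$ and $r=a_0$. For each of the $2^{t-1}$ paths to $a_{t-1}$, choose which of $j_t$ and $j'_t$ comes first. This makes $2^k-1$ choices in all. A spanning tree omits one edge of each cycle. If $j_t$ comes first, the omissions allowed in the $t$-th cycle are $a_{t-1}j_t$ and $a_tj'_t$. Otherwise they are $a_{t-1}j'_t$ and $a_tj_t$. In either case, one allowed omission routes the path to $a_t$ through $j_t$ and the other routes it through $j'_t$. So every path to every $a_t$ occurs in a stable tree, and all the choices can be read from the family.

With linear payoffs each $f_\gamma$ is a translation. The family then depends only on the signs of the alternating sums of the weights around the $k$ cycles.
\end{proof}

\section{Conclusions}

We have shown that the rigid stable offer profiles tile the feasible populations whenever the constraints are spanning and the payoff functions are increasing bijections. The proof uses no convexity, because the signs of the differences between two stable profiles already give a hyperplane that separates their cones. The tiling extends the uniqueness of stable alternating spanning trees to all degree vectors. It yields exact counts for generic payoffs and for all strict ordinal preferences.

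The restriction to pairs is needed. Take the constraints $O_1+O_2\ge0$ and $O_2+O_3\ge0$, together with the three-party constraint $O_1+(2O_2+\sin O_2)+O_3\ge0$. Each is increasing in its variables, and their indicator vectors span $\R^3$. Yet all three are tight at $(-t,t,-t)$ for every $t\in\pi\mathbb Z$, so infinitely many profiles share one cone. We leave open which systems of larger coalitions admit a count that is independent of the payoffs.

\end{document}
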